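# SPLIT EQUILIBRIUM PROBLEMS AND α-NONEXPANSIVE MULTI-VALUED MAPPINGS IN HILBERT SPACES: THE THRESHOLD α = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Wang proved that a Mann-type iteration converges weakly to a common solution of a split equilibrium problem and fixed point problems of α-nonexpansive multi-valued mappings. They assumed compact values, the endpoint condition and averaging with the previous iterate. We prove that for $1/2<\alpha<1$ the same iteration converges, for every choice of selections, with none of these three assumptions. We require that a solution exists, that the step sizes are admissible, that the weights of the mappings are comparable and have divergent sum, and that the resolvent parameters are bounded away from zero. Averaging is also unnecessary for $\alpha=1/2$ with weakly closed values and the endpoint condition, and for $\alpha>0$ with convex values and one endpoint. In all these cases an anchored version with suitable weights converges strongly. Counterexamples show that the endpoint condition can be omitted exactly when $\alpha>1/2$, and that for compact-valued mappings with this condition averaging can be omitted exactly when $\alpha\ge1/2$.

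**Key Words and Phrases:** α-nonexpansive multi-valued mapping, split equilibrium problem, endpoint condition, demiclosedness.

**2020 Mathematics Subject Classification:** 47H10, 47H04, 47J25.

## 1. Introduction

In what follows, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is a bounded linear operator. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For a bifunction $F:C\times C\to\mathbb R$, the equilibrium problem of Blum and Oettli [2] has the solution set
$$EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}.$$
Given bifunctions $F_1$ on $C\times C$ and $F_2$ on $Q\times Q$, the split equilibrium problem (see He [10]) asks for a point of
$$SEP(F_1,F_2)=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

Let $CB(C)$ be the family of nonempty closed bounded subsets of $C$, with the Hausdorff metric $H$. For $T:C\to CB(C)$, put $F(T)=\{p:p\in Tp\}$. A point $p$ with $Tp=\{p\}$ is an *endpoint*, and $T$ satisfies the *endpoint condition* if all its fixed points are endpoints. For $\alpha\in[0,1)$, the mapping $T$ is called *α-nonexpansive* [13] if
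$$H(Tx,Ty)^2\le(1-2\alpha)\|x-y\|^2+\alpha d(y,Tx)^2+\alpha d(x,Ty)^2,\quad\forall x,y\in C.\tag{1.1}$$
The single-valued notion is due to Aoyama and Kohsaka [1]. The values $\alpha=0,\frac13,\frac12$ give the nonexpansive, hybrid [6] and nonspreading [19] mappings. We call $T$ *hemicompact* if every bounded sequence with $d(z_k,Tz_k)\to0$ has a convergent subsequence.

In 2016, Suantai et al. [19] treated the split equilibrium problem together with one nonspreading mapping. In 2023, Li, Zhang and Wang [13, Theorem 4.1] extended their result to the iteration
$$u_n=J^{F_1}_{r_n}\big(I-\gamma A^*(I-J^{F_2}_{r_n})A\big)x_n,\qquad x_{n+1}\in\alpha_{0,n}x_n+\sum_{i=1}^m\alpha_{i,n}T_iu_n,\tag{1.2}$$
where $J_r^F$ is the resolvent of $F$. They assumed that the $T_i$ are α-nonexpansive, have compact values and satisfy the endpoint condition. They also assumed that $F_2$ is upper semicontinuous in its first argument, $0<\gamma<\|A\|^{-2}$, $\liminf\alpha_{0,n}\alpha_{i,n}>0$ and $\liminf r_n>0$. If a common solution exists, then $\{x_n\}$ converges weakly to one. The convergence is strong if some $T_i$ is hemicompact or sequentially completely continuous.

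Strongly convergent modifications with countable families and self-adaptive steps are available for related classes; see Olona et al. [17] and Godwin et al. [8]. For single-valued nonspreading mappings, Suzuki [20] showed that Picard iterates converge weakly without averaging; see also [11, 12]. As far as we know, the published convergence theorems for multi-valued schemes such as (1.2) assume the endpoint condition or a substitute for it. They also obtain demiclosedness from compactness of the values, or assume it outright.

We show that the need for these hypotheses depends on α. Consider the following types of α-nonexpansive mappings $T:C\to CB(C)$:

* **(T1)** $\alpha>\frac12$, with no further assumption;
* **(T2)** $\alpha=\frac12$, the values are weakly closed, $F(T)\neq\emptyset$, and the endpoint condition holds;
* **(T3)** $\alpha>0$, the values are convex, and $T$ has at least one endpoint;
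* **(T4)** $\alpha\ge0$, the values are compact, and the endpoint condition holds.

Type (T4) is the setting of [13]. Under conditions on the parameters weaker than those above, Theorem 4.1 proves convergence for all four types. For the first three it allows $\alpha_{0,n}=0$. Theorem 5.2 shows that the thresholds $0$ and $\frac12$ are exact. One case is left undecided: $\alpha=\frac12$, with the endpoint condition and with values that are not weakly closed.

Even for α near 1, the values need not be compact, convex or weakly closed.

**Example 1.1.** Let $0<\alpha<1$ and $\varepsilon=\alpha(1-\alpha)^2/14$. For $x\in H_1$, let $Tx$ be an arbitrary nonempty closed subset of the closed ball with centre $\alpha x$ and radius $\varepsilon\|x\|$. For the mapping $x\mapsto\alpha x$, the right side of (1.1) exceeds the left side by
$$(1-\alpha)^2\big(\|x-y\|^2+\alpha\|x\|^2+\alpha\|y\|^2\big).$$
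Passing to $T$ lowers this excess by at most $7\varepsilon(\|x\|+\|y\|)^2$. Hence $T$ is α-nonexpansive.

## 2. Preliminaries

The bifunctions are assumed to satisfy the usual conditions:

* (A1) $F(x,x)=0$;
* (A2) $F(x,y)+F(y,x)\le0$;
* (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
* (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [7] *Let $F$ satisfy (A1)–(A4) and let $r>0$. For every $x\in H_1$ there is exactly one point $z=J_r^Fx\in C$ with*
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $J_r^F$ is firmly nonexpansive, and its fixed point set is the closed convex set $EP(F)$.*

The next lemma is Minty's standard argument.

**Lemma 2.2.** *If $z_k=J^F_{r_k}v_k\rightharpoonup q$ and $\|v_k-z_k\|/r_k\to0$, then $q\in EP(F)$.*

*Proof.* By (A2), $F(y,z_k)\le r_k^{-1}\langle y-z_k,z_k-v_k\rangle\to0$. So $F(y,q)\le0$ for all $y\in C$ by (A4). For $y_t=ty+(1-t)q$ with $0<t<1$, we get $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) gives $F(q,y)\ge0$. ∎

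**Lemma 2.3.** *The following facts hold in a Hilbert space.*

1. *If $\bar\xi=\sum_j\lambda_j\xi_j$ is a finite or countable convex combination of a bounded family, then $\sum_j\lambda_j\|\xi_j-\bar\xi\|^2=\sum_j\lambda_j\|\xi_j-p\|^2-\|\bar\xi-p\|^2$ for every $p$.*
2. *If $z_k\rightharpoonup q$, then $\|z_k-a\|^2-\|z_k-q\|^2\to\|q-a\|^2$ for every $a$.*
3. *(Opial [18]) If a bounded sequence $\{x_n\}$ has all its weak cluster points in a set $\Theta$, and $\lim\|x_n-p\|$ exists for every $p\in\Theta$, then $\{x_n\}$ converges weakly.*

We also need a Liouville-type lemma. Its inequality is the recursion of a persistent random walk. For $\alpha=\frac12$, a two-index recursion of this kind underlies Suzuki's single-valued result [20]. The coefficient $1-2\alpha$ may be negative here.

**Lemma 2.4.** *Let $0<\alpha<1$. Let $S(j,l)$, $j,l\ge0$, be bounded and nonnegative, with $S(j,j)=0$ and*
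$$S(j,l)\le(1-2\alpha)S(j+1,l+1)+\alpha S(j+1,l)+\alpha S(j,l+1).$$
*Then $S\equiv0$.*

*Proof.* Let $U$ and $V$ be the shifts in the first and second variable. The hypothesis reads
$$(I-\alpha U)(I-\alpha V)S\le(1-\alpha)^2UVS.$$
On bounded functions, $(I-\alpha U)^{-1}=\sum_{a\ge0}\alpha^aU^a$ preserves order, and the same holds for $V$. Thus
$$S(j,l)\le(1-\alpha)^2\sum_{a,b\ge1}\alpha^{a+b-2}S(j+a,l+b).$$
For $d\in\mathbb Z$ put $g(d)=\sup\{S(j,l):j-l=d\}$. It follows that
$$g(d)\le f(d):=\frac{1-\alpha}{1+\alpha}\sum_{c\in\mathbb Z}\alpha^{|c|}g(d+c).$$
A direct computation gives
$$(1+\alpha^2)f(d)-\alpha f(d+1)-\alpha f(d-1)=(1-\alpha)^2g(d).\tag{2.1}$$
Since $g\le f$, we obtain $2f(d)\le f(d+1)+f(d-1)$. A bounded convex function on $\mathbb Z$ is constant. By (2.1), $g$ is constant too, and $g(0)=0$. ∎

## 3. Existence results

In this section $T:C\to CB(C)$ is α-nonexpansive with $\alpha\in[0,1)$. An *approximate fixed point sequence* is a bounded sequence $\{z_k\}\subset C$ with $d(z_k,Tz_k)\to0$. We first study such sequences. The lemmas yield an existence theorem without compact values, and they are the main tools of Section 4.

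**Lemma 3.1.** *Let $\{z_k\}$ be an approximate fixed point sequence and let $\{x_k\}\subset C$ be bounded. Then*
$$(1-\alpha)H(Tx_k,Tz_k)^2\le(1-2\alpha)\|x_k-z_k\|^2+\alpha d(x_k,Tz_k)^2+o(1).\tag{3.1}$$
*In particular:*

1. *$H(Tx_k,Tz_k)^2\le\|x_k-z_k\|^2+o(1)$.*
2. *If $\|x_k-z_k\|\to0$, then $d(x_k,Tx_k)\to0$.*
3. *If $\alpha\ge\frac12$ and $d(x_k,Tz_k)\to0$, then $d(x_k,Tx_k)\to0$. If moreover $\alpha>\frac12$, then $\|x_k-z_k\|\to0$.*

*Proof.* Since $d(z,Tx)\le d(z,Tz)+H(Tx,Tz)$, (1.1) gives
$$H(Tx,Tz)^2\le(1-2\alpha)\|x-z\|^2+\alpha d(x,Tz)^2+\alpha\big(d(z,Tz)+H(Tx,Tz)\big)^2.$$
Fixing $z$ and using $\alpha<1$, we see that $T$ maps bounded sets to bounded sets. Taking $x=x_k$ and $z=z_k$ now gives (3.1).

Statement (1) follows because $d(x_k,Tz_k)\le\|x_k-z_k\|+o(1)$. In (2) and (3), inequality (3.1) gives $H(Tx_k,Tz_k)\to0$, and we use $d(x_k,Tx_k)\le d(x_k,Tz_k)+H(Tx_k,Tz_k)$. If $\alpha>\frac12$ in (3), then (3.1) also gives $(2\alpha-1)\|x_k-z_k\|^2\le o(1)$. ∎

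**Lemma 3.2.** *Let $p$ be an endpoint and let $x\in C$. Put $R=\sup_{a\in Tx}\|a-p\|$ and $\rho=d(p,Tx)$. Then $R\le\|x-p\|$. If $\alpha>0$, then*
$$R^2-\rho^2\le\frac{1-\alpha}{\alpha}\big(\|x-p\|^2-\|y-p\|^2\big),\quad\forall y\in Tx.\tag{3.2}$$
*If $Tx$ is convex, then $(\operatorname{diam}Tx)^2\le4(R^2-\rho^2)$.*

*Proof.* By (1.1), $R^2\le(1-\alpha)\|x-p\|^2+\alpha\rho^2$. Equivalently,
$$\alpha(R^2-\rho^2)\le(1-\alpha)(\|x-p\|^2-R^2).$$
This proves the first two claims. If $Tx$ is convex and $a,b\in Tx$, then $\rho^2\le\|\frac{a+b}2-p\|^2\le R^2-\frac14\|a-b\|^2$. ∎

**Lemma 3.3.** *If $T$ is of type (T1) or (T3), then $H(Tz_k,\{z_k\})\to0$ for every approximate fixed point sequence $\{z_k\}$. If $T$ is of any of the four types, then it satisfies the endpoint condition and $F(T)$ is closed and convex.*

*Proof.* For (T1), apply Lemma 3.1(3) to points $x_k\in Tz_k$ with $\|x_k-z_k\|\ge H(Tz_k,\{z_k\})-1/k$. For (T3), apply Lemma 3.2 with $x=z_k$ and with $y=y_k\in Tz_k$ such that $\|y_k-z_k\|\to0$. This gives $\operatorname{diam}Tz_k\to0$, and the claim follows.

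Taking constant sequences, we obtain the endpoint condition for these two types. The other two types have it by definition. By Lemma 3.2,
$$F(T)\subset\bigcap_{x\in C,\ y\in Tx}\{p\in C:\|y-p\|\le\|x-p\|\}.$$
The choice $x=p$ gives the reverse inclusion. All the sets on the right are closed and convex. ∎

**Lemma 3.4.** *Let $T$ be of one of the types (T1)–(T4). If $z_k\rightharpoonup q$ and $d(z_k,Tz_k)\to0$, then $q\in Tq$.*

*Proof.* By Lemma 3.1(1), $H(Tq,Tz_k)^2\le\|z_k-q\|^2+o(1)$.

For types (T1) and (T3), Lemma 3.3 then gives $\|z_k-a\|^2\le\|z_k-q\|^2+o(1)$ for every $a\in Tq$. So $a=q$ by Lemma 2.3(2).

For type (T4), which is the case treated in [13], choose $a_k\in Tq$ nearest to $z_k$. Along a subsequence, $a_k\to a\in Tq$. The same inequality holds along this subsequence, so $a=q$.

Now let $T$ be of type (T2). After a translation, $T0=\{0\}$. Fix a free ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for limits along it. Every bounded sequence has a weak limit along this ultrafilter. Put $s=\operatorname{Lim}\|z_k\|$. Applying (3.2) with $y\in Tz_k$ close to $z_k$ shows that $\operatorname{Lim}\|x_k\|=s$ whenever $x_k\in Tz_k$.

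Let $W\subset C$ be the set of weak limits of such sequences $\{x_k\}$, and put $\varrho=\sup_{w\in W}\|w\|$. Note that $q\in W$. Fix $w\in W$, the weak limit of some $x_k\in Tz_k$, and put $\delta=(\varrho^2-\|w\|^2)^{1/2}$. By (3.1) with $\alpha=\frac12$,
$$\operatorname{Lim}H(Tw,Tz_k)^2\le\operatorname{Lim}\|w-x_k\|^2=s^2-\|w\|^2.\tag{3.3}$$

We first show that $Tw$ lies close to a sphere. Given $a\in Tw$, use (3.3) to choose $x_k'\in Tz_k$ with $\operatorname{Lim}\|a-x_k'\|^2\le s^2-\|w\|^2$. The weak limit of $\{x'_k\}$ has norm at most $\varrho$, so
$$\|a\|^2-2\varrho\|a\|+s^2\le s^2-\|w\|^2.$$
This says that $\big|\|a\|-\varrho\big|\le\delta$. As $\delta\le\varrho$, we conclude that $\|a\|^2-\|a'\|^2\le8\varrho\delta$ for all $a,a'\in Tw$.

Next, by (3.3) and $d(z_k,Tz_k)\to0$, there are $a_k\in Tw$ with $\operatorname{Lim}\|z_k-a_k\|^2\le s^2-\|w\|^2$. Their weak limit $a$ belongs to $Tw$, because $Tw$ is weakly closed. Hence
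$$\operatorname{Lim}\|a_k-a\|^2=\operatorname{Lim}\|a_k\|^2-\|a\|^2\le8\varrho\delta.$$
Therefore
$$\big(s^2-\|q\|^2+\|q-a\|^2\big)^{1/2}=\operatorname{Lim}\|z_k-a\|\le\big(s^2-\|w\|^2\big)^{1/2}+(8\varrho\delta)^{1/2}.\tag{3.4}$$
Letting $\|w\|\to\varrho$ in (3.4) shows that $\|q\|=\varrho$. We may thus take $w=q$ and $\delta=0$ in (3.4), which gives $q=a\in Tq$. ∎

The next lemma replaces averaging. It says that the end of a long approximate orbit is almost fixed.

**Lemma 3.5.** *For $l=0,1,\dots$, let $\{z_k^l\}_k$ be sequences in one bounded subset of $C$, with*
$$\lim_{k\to\infty}d(z_k^l,Tz_k^{l+1})=0\quad\text{for every }l.$$
*Assume one of the following:*

* *(a) $\alpha\ge\frac12$;*
* *(b) $T$ is of type (T3) and, for some endpoint $p$, $\lim_k\|z_k^l-p\|$ exists and does not depend on $l$.*

*Then $d(z^0_k,Tz_k^0)\to0$.*

*Proof.* It suffices to prove that every subsequence has a further subsequence with this property. By a diagonal argument, we may therefore assume that all the limits
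$$D(j,l)=\lim_k\|z_k^j-z_k^l\|^2,\qquad E(j,l)=\lim_kd(z_k^j,Tz_k^{l+1})^2$$
exist. Put $S(j,l)=\max\{E(j,l),E(l,j)\}$. Then $S(j,j)=0$ and $S\le D$.

In case (b), apply Lemma 3.2 with $x=z_k^{l+1}$ and with $y\in Tz_k^{l+1}$ close to $z_k^l$. It gives $\operatorname{diam}Tz_k^{l+1}\to0$, so $S=D$. Thus in both cases
$$(1-2\alpha)D\le(1-2\alpha)S.$$
We also have $d(z_k^j,Tz_k^{l+1})\le H(Tz_k^{j+1},Tz_k^{l+1})+o(1)$. So (1.1) yields
$$E(j,l)\le(1-2\alpha)D(j+1,l+1)+\alpha E(l+1,j)+\alpha E(j+1,l).$$
Interchanging $j$ and $l$ and taking the maximum, we see that $S$ satisfies the hypothesis of Lemma 2.4. Hence $S\equiv0$.

In particular $E(1,0)=0$, which means that $\{z_k^1\}$ is an approximate fixed point sequence. In case (a) we finish by Lemma 3.1(3). In case (b) we have $D(0,1)=0$, and Lemma 3.1(2) applies. ∎

For $\alpha>\frac12$ we can now remove the compactness of the values from [13, Theorem 3.8].

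**Theorem 3.6.** *Let $T:C\to CB(C)$ be α-nonexpansive with $\frac12<\alpha<1$. Then $T$ has a fixed point if and only if there is a bounded sequence with $z_{n+1}\in Tz_n$ for all $n\ge0$. Every fixed point of $T$ is an endpoint.*

*Proof.* A fixed point gives a constant sequence. Conversely, Lemma 3.5 with $z_k^l=z_{\max\{k-l,0\}}$ gives $d(z_k,Tz_k)\to0$. By Lemma 3.4, every weak cluster point of $\{z_k\}$ is a fixed point. The last assertion is contained in Lemma 3.3. ∎

## 4. Convergence results

Let $\mathcal I\subset\{1,2,\dots\}$ be a nonempty index set, finite or infinite. Take $x_0,x_1\in C$ and define, for $n\ge1$,
$$\begin{cases}w_n=\beta_nx_0+(1-\beta_n)x_n,\qquad e_n=(I-J^{F_2}_{r_n})Aw_n,\\ u_n=J^{F_1}_{r_n}(w_n-\gamma_nA^*e_n),\\ x_{n+1}=\alpha_{0,n}w_n+\sum_{i\in\mathcal I}\alpha_{i,n}y_n^i,\qquad y_n^i\in T_iu_n\text{ arbitrary}.\end{cases}\tag{4.1}$$
Here $r_n>0$, $\beta_n\in[0,1]$, and the weights are nonnegative with
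$$t_n:=\sum_{i\in\mathcal I}\alpha_{i,n}=1-\alpha_{0,n}.$$
We write $\hat r_n=\min\{r_n,1\}$. For $\beta_n=0$, $\gamma_n=\gamma$ and finite $\mathcal I$, this is exactly (1.2). The anchor $x_0$ goes back to Halpern [9], and we place it as in [3].

**Theorem 4.1.** *Let $F_1$ and $F_2$ satisfy (A1)–(A4). Let each $T_i:C\to CB(C)$ be of one of the types (T1)–(T4), where the type and the constant α may depend on $i$. Suppose that*
$$\Theta=SEP(F_1,F_2)\cap\bigcap_{i\in\mathcal I}F(T_i)\ne\emptyset,$$
*and that the following conditions hold:*

* *(B1) for some $\varepsilon\in(0,1)$ and all $n$, $\gamma_n\ge\varepsilon$ and $\gamma_n\|A^*e_n\|^2\le(2-\varepsilon)\|e_n\|^2$;*
* *(B2) for each $i$ there is $c_i>0$ with $\alpha_{i,n}\ge c_it_n$ for all large $n$;*
* *(B3) either every $T_i$ is of one of the types (T1)–(T3), or $\limsup t_n<1$.*

*Then every sequence generated by (4.1) has the following properties.*

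*(i) If $\beta_n\equiv0$, $\sum t_n=\infty$ and $\liminf r_n>0$, then $\{x_n\}$ converges weakly to a point of $\Theta$.*

*(ii) If $\beta_n\equiv0$, $\sum t_n\hat r_n^2=\infty$ and some $T_i$ is hemicompact, then $\{x_n\}$ converges strongly to a point of $\Theta$.*

*(iii) If $\sum\beta_n=\infty$ and $\beta_n\le\eta_nt_n\hat r_n^2$ with $\eta_n\to0$, then $\{x_n\}$ converges strongly to the metric projection $P_\Theta x_0$.*

*Proof.* In all three cases, $\sum t_n=\infty$ and $\beta_n\le\eta_nt_n$ with $0\le\eta_n\to0$. By Lemmas 2.1 and 3.3, $\Theta$ is closed and convex, and its points are endpoints of every $T_i$. Fix $p\in\Theta$ and put
$$s_n=\|x_n-p\|^2,\qquad\sigma=\limsup s_n.$$
Steps 1–4 are common to the three conclusions.

**Step 1.** *Basic estimates.*

Put $v_n=w_n-\gamma_nA^*e_n$ and $\delta_n=(\varepsilon\gamma_n\|e_n\|^2+\|u_n-v_n\|^2)^{1/2}$. The mapping $I-J^{F_2}_{r_n}$ is firmly nonexpansive and vanishes at $Ap$, so $\langle e_n,Aw_n-Ap\rangle\ge\|e_n\|^2$. By (B1),
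$$\|v_n-p\|^2\le\|w_n-p\|^2-\varepsilon\gamma_n\|e_n\|^2.$$
Firm nonexpansiveness of $J^{F_1}_{r_n}$ and Lemma 3.2 now give
$$\|y_n^i-p\|^2\le\|u_n-p\|^2\le\|w_n-p\|^2-\delta_n^2.\tag{4.2}$$
Condition (B1) also gives
$$\|e_n\|\le\delta_n/\varepsilon,\qquad\|u_n-v_n\|\le\delta_n,\qquad\|u_n-w_n\|\le\big(1+\sqrt{2/\varepsilon}\big)\delta_n.\tag{4.3}$$
By (4.2), the series in (4.1) converges to give a point $x_{n+1}\in C$, and
$$s_{n+1}\le\|w_n-p\|^2-t_n\delta_n^2\le(1-\beta_n)s_n+2\beta_n\langle x_0-p,w_n-p\rangle-t_n\delta_n^2.\tag{4.4}$$
The first inequality shows that $s_{n+1}\le\max\{\|x_0-p\|^2,s_n\}$. Thus $x_n$, $w_n$, $u_n$ and $y^i_n$ all lie in one bounded set, and $\|w_n-x_n\|\to0$.

We call a sequence of indices $\{n_k\}$ *extremal* if $n_k\to\infty$ and $s_{n_k}\to\sigma$.

**Step 2.** *Predecessors of extremal sequences.*

Put $\theta=1$ if all the $T_i$ are of types (T1)–(T3). Otherwise use (B3) to choose $\theta\in(0,1)$ with $t_n\le\theta$ for large $n$. Let $\tilde y_j^i=(1-\theta)w_j+\theta y_j^i$.

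We claim that, for every extremal $\{n_k\}$ and every $i\in\mathcal I$, there is an extremal $\{j_k\}$ such that
$$\|\tilde y^i_{j_k}-x_{n_k}\|\to0,\qquad\delta_{j_k}\to0,\qquad(1-\theta)\|w_{j_k}-y^i_{j_k}\|\to0.\tag{4.5}$$

For large $j$, the iteration can be written as the convex combination
$$x_{j+1}=a_jx_j+\Big(1-\frac{t_j}\theta\Big)\beta_jx_0+\sum_{l\in\mathcal I}\frac{\alpha_{l,j}}\theta\,\tilde y_j^l,\qquad a_j=\Big(1-\frac{t_j}\theta\Big)(1-\beta_j).$$
Since $a_j\le1-t_j$ and $\sum t_j=\infty$, we can choose $N_k\to\infty$, with $N_k<n_k$ for large $k$, such that $\prod_{j=N_k}^{n_k-1}a_j\to0$. Repeated substitution expresses $x_{n_k}$ as a convex combination of $x_{N_k}$, $x_0$ and the points $\tilde y^l_j$ with $l\in\mathcal I$ and $N_k\le j<n_k$.

The weight of $x_{N_k}$ tends to $0$. The weight of $x_0$ is at most $\sup_{j\ge N_k}\eta_j$, which also tends to $0$. By (B2), the points $\tilde y_j^i$ with our fixed $i$ have total weight at least $c_i(1-o(1))$. Moreover, (4.2) gives
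$$\|\tilde y_j^l-p\|^2\le\|w_j-p\|^2-\theta\delta_j^2-\theta(1-\theta)\|w_j-y_j^l\|^2,\tag{4.6}$$
and $\|w_j-p\|^2=s_j+o(1)$.

By Lemma 2.3(1), the weighted mean square distance from $x_{n_k}$ to the points of the combination is at most $\sigma+o(1)-s_{n_k}$, which tends to $0$. Hence there are $j_k\ge N_k$ with $\|\tilde y^i_{j_k}-x_{n_k}\|\to0$. Then $\|\tilde y_{j_k}^i-p\|^2\to\sigma$. Now (4.6) shows that $\{j_k\}$ is extremal and that the rest of (4.5) holds.

**Step 3.** *If $\{n_k\}$ is extremal, then $d(x_{n_k},T_ix_{n_k})\to0$ for every $i$.*

Suppose first that $\theta<1$. By (4.3) and (4.5), $\|u_{j_k}-y^i_{j_k}\|\to0$ and $\|u_{j_k}-x_{n_k}\|\to0$. So Lemma 3.1(2) applies.

Suppose now that $\theta=1$. Starting with $n_k^0=n_k$, apply Step 2 repeatedly with the same $i$. We obtain extremal sequences $\{n_k^l\}_k$, $l\ge1$, such that
$$\|y^i_{n_k^l}-x_{n_k^{l-1}}\|\to0,\qquad\|u_{n_k^l}-x_{n_k^l}\|\to0\qquad(k\to\infty).$$
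Put $z_k^0=x_{n_k}$ and $z_k^l=u_{n_k^l}$ for $l\ge1$. Then $d(z_k^l,T_iz_k^{l+1})\to0$ and $\|z_k^l-p\|^2\to\sigma$ for every $l$. Lemma 3.5 gives the assertion.

**Step 4.** *If $\{n_k\}$ is extremal, $\delta_{n_k}/\hat r_{n_k}\to0$ and $x_{n_k}\rightharpoonup q$, then $q\in\Theta$.*

By Step 3 and Lemma 3.4, $q\in F(T_i)$ for all $i$. By (4.3), we have $u_{n_k}\rightharpoonup q$ and $J^{F_2}_{r_{n_k}}Aw_{n_k}\rightharpoonup Aq$. Also, $\|u_{n_k}-v_{n_k}\|/r_{n_k}$ and $\|e_{n_k}\|/r_{n_k}$ tend to $0$. Lemma 2.2 gives $q\in EP(F_1)$ and $Aq\in EP(F_2)$.

**Step 5.** *Conclusions (i) and (ii).*

Let $\beta_n\equiv0$. By (4.4), $\|x_n-p\|$ is nonincreasing for every $p\in\Theta$, and $\sum t_n\delta_n^2<\infty$. In particular, every sequence of indices tending to infinity is extremal. There is also a constant $M$ with $\|x_{n+1}-x_n\|\le Mt_n$.

For (i), put
$$\tau_n=\frac1n+\Big(\sum_{j\ge n}t_j\delta_j^2\Big)^{1/2},$$
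so that $\tau_n\to0$. Let $n'\ge n$ be the first index with $\sum_{j=n}^{n'}t_j\ge\tau_n$. Some $j(n)\in[n,n']$ satisfies $\delta_{j(n)}^2\le\tau_n$. By the minimality of $n'$, we have $\|x_{j(n)}-x_n\|\le M\tau_n$. If $x_{n_k}\rightharpoonup q$, then Step 4 applies to the indices $j(n_k)$ and gives $q\in\Theta$. Lemma 2.3(3) proves (i).

For (ii), the relations $\sum t_n\hat r_n^2=\infty$ and $\sum t_n\delta_n^2<\infty$ give a subsequence with $\delta_{n_k}/\hat r_{n_k}\to0$. By Step 3 and hemicompactness, we may assume that $x_{n_k}\to q$. Then $q\in\Theta$ by Step 4. Since $\|x_n-q\|$ is nonincreasing, $x_n\to q$.

**Step 6.** *Conclusion (iii).*

We use a variant of Maingé's subsequence argument [15]. Take $p=P_\Theta x_0$ and suppose that $\sigma>0$. We claim that there are $\kappa>0$ and $N$ such that
$$n\ge N\ \text{ and }\ s_{n+1}>\sigma-\kappa\quad\Longrightarrow\quad s_{n+1}\le s_n-\tfrac\sigma2\beta_n.\tag{4.7}$$

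Otherwise there are $n_k\to\infty$ with $s_{n_k+1}\to\sigma$ and $s_{n_k+1}>s_{n_k}-\frac\sigma2\beta_{n_k}$. By (4.4), $s_{n+1}\le s_n+o(1)$, so $\{n_k\}$ is extremal. For $n=n_k$, (4.4) also gives
$$0\le t_n\delta_n^2<\beta_n\big(\tfrac\sigma2-s_n+2\langle x_0-p,w_n-p\rangle\big).$$
Hence $\beta_{n_k}>0$ and $t_{n_k}>0$. It follows that $\delta_{n_k}^2/\hat r_{n_k}^2=O(\eta_{n_k})$ and that
$$\liminf_k\,\langle x_0-p,w_{n_k}-p\rangle\ge\sigma/4.$$
By Step 4, a weak cluster point $q$ of $\{x_{n_k}\}$ lies in $\Theta$, so $\langle x_0-p,q-p\rangle\le0$. This contradiction proves (4.7).

If $s_n\le\sigma-\kappa$ for some $n\ge N$, then by (4.7) the same bound holds for all later indices. This contradicts the definition of $\sigma$. Therefore $s_{n+1}\le s_n-\frac\sigma2\beta_n$ for all $n\ge N$, which is impossible since $\sum\beta_n=\infty$. Thus $\sigma=0$. ∎

For $\alpha>\frac12$, the result for the original iteration reads as follows.

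**Corollary 4.2.** *Let $F_1,F_2$ satisfy (A1)–(A4), and let $T_1,\dots,T_m:C\to CB(C)$ be α-nonexpansive with $\frac12<\alpha<1$. Suppose that $\Theta\ne\emptyset$, $\gamma>0$, $\gamma\|A\|^2<2$, $\liminf r_n>0$, and $\liminf\alpha_{i,n}>0$ for $1\le i\le m$. Then every sequence generated by (1.2) converges weakly to a point of $\Theta$. The choice $\alpha_{0,n}=0$ is allowed.*

**Remark 4.3.** (i) Theorem 4.1 contains [13, Theorem 4.1]. The mappings there are of type (T4), and $\liminf\alpha_{0,n}\alpha_{i,n}>0$ implies (B2), (B3) and $\sum t_n=\infty$. A compact-valued sequentially completely continuous mapping is hemicompact in our sense, since a Hausdorff limit of compact sets is totally bounded. Upper semicontinuity of $F_2$ is not needed.

(ii) Condition (B1) covers the constant steps $0<\gamma<2/\|A\|^2$ of [5]. It also covers the rule $\gamma_n=\|e_n\|^2/\|A^*e_n\|^2$ of the kind introduced in [14], with $\gamma_n=1$ if $A^*e_n=0$. The series condition in (ii) is modelled on that of Brézis and Lions [4], and vanishing resolvent parameters in anchored schemes are studied in [21]. We claim no novelty for the form of these conditions.

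## 5. Sharpness results

The counterexamples for $\alpha<\frac12$ come from one construction. Let $\mathbb S$ be the unit sphere of $H_1$.

**Lemma 5.1.** *Let $0\le\alpha<\frac12$ and $\ell=(\frac12-\alpha)^{1/2}$. Let $\varphi:\mathbb S\to[0,\pi/2]$ and $G:\mathbb S\to CB(\mathbb S)$ be $\ell$-Lipschitz. Then*
$$T(a\xi)=a\cos\varphi(\xi)\,G(\xi),\qquad a\ge0,\ \xi\in\mathbb S,$$
*defines an α-nonexpansive mapping on $H_1$ with $T0=\{0\}$.*

*Proof.* Let $x=a\xi$ and $y=b\zeta$. Put $h=\|\xi-\zeta\|$, $\phi=\varphi(\xi)$, $\phi'=\varphi(\zeta)$, $c=\cos\phi$ and $c'=\cos\phi'$. Then
$$H(Tx,Ty)^2\le(ac-bc')^2+ab\,\ell^2h^2,\qquad\|x-y\|^2=(a-b)^2+ab\,h^2.$$
Also $d(y,Tx)\ge|b-ac|$ and $d(x,Ty)\ge|a-bc'|$. Since $1-2\alpha=2\ell^2$, the right side of (1.1) minus the left side is at least
$$(1-\alpha)\big[a^2\sin^2\phi+b^2\sin^2\phi'-2ab(1-cc')\big]+2\alpha ab(1-c)(1-c')+ab\,\ell^2h^2.$$
The bracket is at least $-2ab(1-\cos(\phi-\phi'))$, and so at least $-ab\,\ell^2h^2$. Hence the whole expression is nonnegative. ∎

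Say that a class of mappings is *$t$-convergent* if every sequence (4.1) converges weakly to a point of $\Theta$ whenever the following hold: there is a single mapping $T$, taken from the class; (A1)–(A4) and (B1) are satisfied; $\Theta\neq\emptyset$; and $\beta_n=0$, $r_n=1$, $t_n=t$ for all $n$.

**Theorem 5.2.** *Fix $\alpha\in[0,1)$.*

*(i) The class of all α-nonexpansive mappings is $\frac12$-convergent if and only if $\alpha>\frac12$. The same holds for the subclass with compact convex values.*

*(ii) The class of compact-valued α-nonexpansive mappings with the endpoint condition is $1$-convergent if and only if $\alpha\ge\frac12$.*

*(iii) The class of convex-valued α-nonexpansive mappings with the endpoint condition is $\frac12$-convergent if and only if $\alpha>0$.*

*(iv) The class of all α-nonexpansive mappings with the endpoint condition is $\frac12$-convergent if $\alpha>\frac12$, and is not if $\alpha<\frac12$.*

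*Proof.* The positive assertions follow from Theorem 4.1(i). For the negative ones, take $C=Q=H_1=H_2$, $A=I$, $\gamma_n=1$ and $F_1=F_2=0$. Then $u_n=x_n$ and $\Theta=F(T)$.

(i) On $\mathbb R$, the constant mapping $Tx=[-1,1]$ is α-nonexpansive for every $\alpha\le\frac12$. With $y_n=(-1)^n$, the sequence $x_{n+1}=(x_n+y_n)/2$ diverges.

(ii) Let $\alpha<\frac12$, and identify $\mathbb R^2$ with $\mathbb C$. For $\xi=a+ib\in\mathbb S$, put
$$\varphi(\xi)=\ell|b|,\qquad G(\xi)=\big\{e^{i\ell\max\{a,0\}},\ -e^{i\ell\max\{-a,0\}}\big\}.$$
Lemma 5.1 gives an α-nonexpansive mapping with finite values. A nonzero fixed point would require $\varphi(\xi)=0$, that is $\xi=\pm1$, together with $\xi\in G(\xi)$. This fails, so $F(T)=\{0\}$. But $-1\in T(1)$ and $1\in T(-1)$, so there is an orbit of period two.

(iv) Let $\alpha<\frac12$, and let $f_0,f_1,\dots$ be an orthonormal basis of $H_1$. For $k\ge1$, put $b_k=f_k$ if $k$ is odd and $b_k=(f_0+f_k)/\sqrt2$ if $k$ is even. Divide the quarter circle from $b_k$ to $b_{k+1}$ into $2^k$ equal arcs, and list all the division points in order as $\xi_1,\xi_2,\dots$.

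The angles $\theta_n$ between $\xi_n$ and $\xi_{n+1}$ satisfy $\theta_n\le\pi/4$ and $\sum\theta_n^2<\infty$. Every point of the $k$th quarter circle has a component of norm at least $1/\sqrt2$ in $\operatorname{span}\{f_k,f_{k+1}\}$. So $\{\xi_n\}$ has no convergent subsequence. Consequently the $\ell$-Lipschitz function
$$\varphi(\xi)=\ell\min\Big\{1,\ \inf_n\big(\|\xi-\xi_n\|+2^{-n}\big)\Big\}$$
is strictly positive. Apply Lemma 5.1 with $G\equiv\mathbb S$. For $x\neq0$, the set $Tx$ is a sphere about $0$ of radius less than $\|x\|$. Hence $F(T)=\{0\}$ and the endpoint condition holds.

Put $\phi_n=\varphi(\xi_n)\le2^{-n}$ and
$$\mu_n=\tfrac12\Big(\cos\theta_n+\sqrt{\cos^2\theta_n-\sin^2\phi_n}\Big),\qquad x_n=\mu_1\cdots\mu_{n-1}\,\xi_n.$$
Then $\|2x_{n+1}-x_n\|=\|x_n\|\cos\phi_n$, which means that $x_{n+1}\in\frac12x_n+\frac12Tx_n$. Since
$$1\ge\mu_n\ge1-\sin^2\theta_n-\tfrac12\sin^2\phi_n>0,$$
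the norms $\|x_n\|$ have a positive limit. Finally, $\langle\xi_n,f_0\rangle$ takes each of the values $0$ and $1/\sqrt2$ infinitely often. So $\{x_n\}$ does not converge weakly.

(iii) Let $\alpha=0$, and replace each sphere in (iv) by the closed ball that it bounds. This changes neither the Hausdorff distances nor the fixed point set, and the same sequence is admissible. ∎

The last two examples concern the resolvent parameters.

**Example 5.3.** The series condition in Theorem 4.1(ii) is necessary. Let $M$ be the rotation of $\mathbb R^2$ through $\pi/2$. Take $C=Q=\mathbb R^2$, $T=A=I$, $\gamma_n=1$, $\beta_n=0$, $F_1(x,y)=\langle Mx,y\rangle$ and $F_2=-F_1$. Then $\Theta=\{0\}$ and
$$x_{n+1}=\Big(1-\frac{t_nr_n^2}{1+r_n^2}\Big)x_n.$$
For $x_1\ne0$, this sequence tends to $0$ only if $\sum t_n\hat r_n^2=\infty$.

**Example 5.4.** In Theorem 4.1(i), the condition $\liminf r_n>0$ cannot be replaced by $\sum t_n\hat r_n^2=\infty$, for any $\alpha\in[0,1)$. We construct a divergent sequence with $t_n=\frac12$ and with $r_n=1$ infinitely often. The mechanism is the Zeno effect [16].

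Let $f_0,f_1,\dots,g_1,g_2,\dots$ be an orthonormal basis of $H_1$. Put $b_{2k-1}=f_0$, $b_{2k}=f_k$ and $v_j=(b_j-b_{j+1})/\sqrt2$. Define
$$M_jx=\mu_j\big(\langle x,v_j\rangle g_j-\langle x,g_j\rangle v_j\big),\qquad M=\sum_jM_j,\qquad Tx=x-\sum_j\varepsilon_j\langle x,g_j\rangle g_j,$$
where the numbers $0<\mu_j\le2^{-j-3}$ and $0<\varepsilon_j\le1-\alpha$ are chosen below.

With $a=x-Tx$ and $b=y-Ty$, inequality (1.1) is equivalent to
$$2\langle x-y,a-b\rangle\ge\|a-b\|^2-\frac{2\alpha}{1-\alpha}\langle a,b\rangle.$$
This holds because $\langle x-y,a-b\rangle\ge\|a-b\|^2/(1-\alpha)$ and $-4\langle a,b\rangle\le\|a-b\|^2$.

Take $C=Q=H_1=H_2$, $A=I$, $\gamma_n=1$, $\beta_n=0$, $F_1(x,y)=\langle Mx,y\rangle$ and $F_2=0$. Then $0\in\Theta$. A step with parameter $r$ applies the nonexpansive linear operator
$$\Phi(T,M,r)=\tfrac12\big(I+T(I+rM)^{-1}\big).$$

Suppose that $\mu_1,\dots,\mu_j$ and $\varepsilon_1,\dots,\varepsilon_{j-1}$ have been chosen. Let $M'$ and $T'$ be the corresponding truncations of $M$ and $T$, and let $P$ be the orthogonal projection onto $F(T')=\{g_1,\dots,g_{j-1}\}^\perp$. Then $PM'P=M_j$. Since $I-T'$ is invertible on the range of $I-P$, there is a bounded operator $K$ with $(I-T')K=T'(I-P)M'$. Expanding in $r$, we find
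$$\Phi(T',M',r)(I-rK)x=(I-rK)e^{-rM_j/2}x+O(r^2),$$
uniformly for unit vectors $x\in F(T')$. The operators $e^{-rM_j/2}$ preserve this set of vectors. Iterating $N$ times with $r=2\pi/(\mu_jN)$ gives
$$\Phi(T',M',r)^Nb_j=e^{-\pi M_j/\mu_j}b_j+O(1/N)=b_{j+1}+O(1/N).$$

Fix $N=N_j$ and the corresponding $r=\rho_j$ so that the error is less than $2^{-j-4}$. By norm continuity, this strict bound remains true for $(T,M)$, provided that all the parameters chosen later are small enough. We impose this on the later choices and continue by induction.

Now start at $x_1=b_1$. At stage $j$, make $N_j$ steps with parameter $\rho_j$. After stage $2k-1$, insert one step with $r=1$. This step moves $f_k$ by at most $\|Mf_k\|\le\mu_{2k-1}+\mu_{2k}$. All the errors add up to less than $\frac14$, so stage $j$ begins within distance $\frac14$ of $b_j$. Therefore $\langle x_n,f_0\rangle$ is infinitely often at least $\frac34$ and infinitely often at most $\frac14$. The sequence does not converge weakly.

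**Remark 5.5.** Theorem 5.2(iv) does not decide the value $\alpha=\frac12$. Theorem 4.1 settles it for weakly closed values, and in particular for compact or convex ones. We do not know whether Lemma 3.4 remains true for type (T2) when weak closedness is omitted.
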